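# On the Cost of Continuous States in First-Order Bilevel Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaur et al. (2025) give a first-order method for bilevel reinforcement learning (BRL) with continuous states whose sample complexity is $\tilde{\mathcal O}(\epsilon^{-3})$. The exponent does not involve the state dimension $D$. Their guarantee concerns a follower confined to a policy class that satisfies the Polyak-Łojasiewicz (PL) condition. We determine the cost of the same guarantee for a follower that plays optimally. When the reward features are networks with $\mathcal O(D+k)$ ReLU$^k$ neurons, the optimal number of stochastic gradients is
$$\tilde\Theta\big(\epsilon^{-\max\{1,\,(D+1)/(2k+2)\}}\big).$$
This holds for every known two-action transition kernel with a smooth density. The lower bound allows policy classes of any size and architecture. We also show that every class that is PL with constant $\mu$ for these rewards has a stationarity floor of order $\mu^{(2k+2)/D}$, and that this order is attained. No choice of policy network therefore extends the dimension-free exponent to the optimal follower.

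## 1 Introduction

In BRL, a leader chooses a reward and a follower responds with an optimal policy. Early sample complexity results for this problem were tabular. Gaur et al. [1] moved to continuous states by parameterizing the policy and assuming a PL inequality for every reward parameter. They reach squared hypergradient norm $\epsilon$ with $\tilde{\mathcal O}(\epsilon^{-3})$ samples, and later work reduces this to $\tilde{\mathcal O}(\epsilon^{-2})$ [2, 3].

These results replace the optimal policy by the best policy in a class. One would like to remove the difference by taking a more expressive class, particularly when the reward is itself a small network. We show that this cannot be done at any dimension-free exponent. For ReLU features the optimal exponent is $\max\{1,(D+1)/4\}$. It exceeds $3$ with twelve state coordinates, nine neurons and a single reward parameter.

**Key challenges and our approach.** The lower bound must hold for classes that represent every optimal policy, so it cannot rest on approximation error. We use the bounded score function instead. It limits how many nearly orthogonal rewards a policy gradient can detect, however many parameters the policy has. The matching upper bound must cope with an upper-level reward that has no smoothness. We measure that reward at each spatial scale only as accurately as the follower can respond at that scale.

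Our contributions are as follows.

- **Optimal exponent for first-order BRL.** We prove lower and upper bounds that match up to logarithms for every $D$ and $k$ (Theorem 1).
- **Sharp cost of the PL condition.** We prove a stationarity floor for every class that is PL on the network rewards. When states are resampled at each step, piecewise polynomials on a grid attain it (Theorem 2).

## 2 Related Works

Table 1: Results for continuous-state BRL. The first three rows count environment samples and omit approximation terms. The last counts stochastic gradients.

| Reference | Follower | Lower-level geometry | Complexity |
|---|---|---|---|
| [1] | best in class | penalized PL | $\tilde{\mathcal O}(\epsilon^{-3})$ |
| [2] | best in class | PL | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| [3] | locally best in class | local curvature | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| This work | optimal | none assumed | $\tilde\Theta(\epsilon^{-\max\{1,(D+1)/(2k+2)\}})$ |

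**Bilevel optimization** now has tight first-order lower bounds for strongly convex lower levels [4, 5]. In our squared-norm convention their exponents are at most $3$. Those constructions use long chains of coordinates and involve no MDP. Our hard instance has one upper-level variable. We borrow the device of revealing a gradient with small probability from Arjevani et al. [6].

**Bilevel reinforcement learning.** The closest negative result is in [3], which exhibits a smooth policy class for which uniform PL fails. Theorem 2 applies to every class and gives a sharp rate. The bound in [2] assumes PL and has error terms that vanish for a realizable class. Theorem 2 shows that PL and realizability cannot both hold over our reward networks.

**Gradient methods and shallow networks.** That gradients carry little information about nearly orthogonal targets is a known principle [7]. It underlies correlational query lower bounds for learning shallow networks [8, 9]. Those results concern prediction as the dimension grows, whereas we find the exact accuracy exponent of bilevel stationarity. Our Fourier calculation is the ridgelet argument of Candès [10]. The $L^2$ rate in Lemma 3 is familiar from the linear widths of shallow networks [11]. The last step of our estimator is a standard one-step bias correction, as in [12].

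## 3 Problem Formulation

**Markov Decision Process (MDP).** Let $\mathcal S=[-1,1]^D$, $\mathcal A=\{-1,1\}$ and $\gamma\in(0,1)$. The initial law $\nu$ and the reference policy $\pi_{\rm ref}$ are uniform. Inner products, $L^q$ norms and densities are taken with respect to $\nu$.

A policy $\pi$ is determined by its mean action $p^\pi(s)$. Its normalized discounted state occupancy has density $\rho^\pi\ge1-\gamma$. For a bounded function $f$ and a fixed $\beta>0$, define
$$R_f(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^ta_tf(s_t)=\langle f,\rho^\pi p^\pi\rangle,$$
$$J_f(\pi)=R_f(\pi)-\beta\langle\rho^\pi,\mathrm{KL}(\pi\|\pi_{\rm ref})\rangle .$$
Up to an additive constant, $J_f$ is the regularized return of the reward $\frac12+af(s)$. We write $\pi^\star_f$ for the optimal policy and $V(f)=J_f(\pi_f^\star)$.

**Bilevel reinforcement learning (BRL).** Fix integers $k\ge1$ and $m\ge k+(D+3)/2$. With $c_0=\frac12(1+\sqrt D)^{-k}$, let
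$$\mathcal F=\Big\{\sum_{i=1}^m\omega_i(w_i^\top s-b_i)_+^k:\ \|w_i\|=1,\ |b_i|\le1,\ \sum_i|\omega_i|\le c_0\Big\}.$$
These networks are bounded by $1/2$. Given features $F_1,\dots,F_d\in\mathcal F$, the leader chooses $\phi\in\Theta=[-1,1]^d$ and offers the reward $f_\phi=\frac1d\sum_i\phi_iF_i$. The leader has its own reward $ag(s)$ and a design cost $G_0$. Its objective is
$$\Phi^\star(\phi)=G(\phi,\pi^\star_{f_\phi}),\qquad G(\phi,\pi)=G_0(\phi)-R_g(\pi).$$

**Existing approaches and limitations.** A *policy class with score bound $C_2$* is a differentiable family of positive policies $\pi_\lambda$, with any finite number of parameters, such that $\|\nabla_\lambda\log\pi_\lambda(a|s)\|\le C_2$. This is Assumption 3.2 of [1]. Write $J(\phi,\lambda)=J_{f_\phi}(\pi_\lambda)$ and $G(\phi,\lambda)=G(\phi,\pi_\lambda)$. The guarantee in [1] concerns
$$\Phi(\phi)=G(\phi,\lambda^*(\phi)),\qquad\lambda^*(\phi)\in\arg\max_\lambda J(\phi,\lambda).$$
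It does not compare $\Phi$ with $\Phi^\star$.

Throughout, $c$ and $C$ denote positive constants that depend only on $D,k,m,d,\gamma,\beta$ and the constant $\kappa$ of Assumption 1 below. They never depend on the policy class.

## 4 Proposed Approach

**Hard instances.** Let
$$\psi(t)=\sum_{i=0}^{m-1}(-1)^i\binom{m-1}{i}(t-i)_+^k .$$
Draw $w$ uniformly from the unit sphere and $b$ uniformly from $[-\frac14,\frac14]$. For $0<\delta\le1/(4m)$, define
$$F(s)=c_02^{-m}\delta^k\,\psi\Big(\frac{w^\top s-b}{\delta}\Big),\qquad\bar F=F/\|F\|_\infty. \tag{1}$$
This network oscillates on a slab of width $\mathcal O(\delta)$ and vanishes elsewhere. Our hard instances are
$$d=1,\qquad f_\phi=\phi F,\qquad g=\zeta\bar F,\qquad G_0(\phi)=\phi^2/2,\qquad|\zeta|\le1. \tag{2}$$
The leader only has to determine the sign of $\zeta$.

**Algorithm development.** Partition $\mathcal S$ into $2^{jD}$ equal cubes. Let $\mathcal P_j$ consist of the functions that are polynomials of degree at most $k$ on each cube, and let $\Pi_j$ be the orthogonal projection onto $\mathcal P_j$.

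Policy gradients at $\pi_{\rm ref}$ let us measure inner products of $g$ and $f_\phi$ with known bounded functions (Lemma 4). Algorithm 1 uses these measurements to reconstruct $W(\phi)=R_g(\pi^\star_{f_\phi})$. Primes on $V$ denote derivatives with respect to the function $f$.

> **Algorithm 1: A multiscale first-order method**
>
> 1. **Input:** accuracy $\eta$ and degree $M$. Let $L$ and $\ell$ be the least integers with $2^{-L(k+1)}\le\eta$ and $2^{-\ell(2k+1)}\le\eta$.
> 2. For $j=0,\dots,L$, measure $\Pi_jg$ to $L^2$ accuracy $t_j=\eta2^{j(k+1/2)}$.
> 3. Choose $\hat g$ with $|\hat g|\le1$ such that each $\Pi_j\hat g$ is within $t_j$ of its measurement. If none exists, take $\hat g=0$.
> 4. At each of the $(M+1)^d$ tensor Chebyshev nodes $\phi\in\Theta$:
>    - Measure $\Pi_\ell f_\phi$ to $L^2$ accuracy $\sqrt\eta$. Call the result $\hat f$.
>    - Compute the function $q$ with $\langle q,u\rangle=V''(\hat f)[\hat g,u]$ for all bounded $u$.
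>    - Measure $\langle q,f_\phi\rangle$ to accuracy $\eta$. Call the result $y$.
>    - Set $\hat W(\phi)=V'(\hat f)[\hat g]+y-\langle q,\hat f\rangle$.
> 5. Interpolate these values by a polynomial $\hat Y$ of degree at most $M$ in each variable.
> 6. **Output** a minimizer over $\Theta$ of $\|\nabla G_0-\nabla\hat Y\|$.

## 5 Theoretical Analysis

We state the assumptions and then the main result. Complete proofs are in the appendices.

**Assumption 1 (Dynamics).** The transition density $P(s'|s,a)$ is known. It is $C^{k+1}$ in $(s,s')$, and it and its partial derivatives up to that order are bounded by $\kappa$.

The lower bounds use only $P\le\kappa$.

**Assumption 2 (Objectives).** The features $F_i\in\mathcal F$ and the measurable function $g$, with $|g|\le1$, are unknown. The cost $G_0$ is known and continuously differentiable. The function $\Phi^\star$ has a stationary point in $\Theta$.

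**Assumption 3 (First-order access).** In one call, the algorithm chooses $\phi\in\Theta$, a policy class with score bound $1$, and a parameter $\lambda$. It receives an estimate of
$$\Gamma=(\nabla_\phi J,\nabla_\lambda J,\nabla_\phi G,\nabla_\lambda G)(\phi,\lambda).$$
Conditionally on the past, the estimate is unbiased and has variance at most $1$.

The algorithm of [1] updates its parameters using these four gradients, and its analysis uses their mean squared errors. We also allow the policy class to change at every call, and we place no limit on computation.

**Main Result:** Let $N(\epsilon)$ be the least number of calls with which some randomized algorithm returns $\hat\phi$ satisfying $\|\nabla\Phi^\star(\hat\phi)\|^2\le\epsilon$ with probability at least $3/4$, for every instance and oracle above.

**Theorem 1.** *Fix any kernel satisfying Assumption 1, and let $\alpha=\max\{1,\frac{D+1}{2k+2}\}$. Under Assumptions 2 and 3, for all sufficiently small $\epsilon$,*
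$$c\,\epsilon^{-\alpha}\ \le\ N(\epsilon)\ \le\ C\epsilon^{-\alpha}\log^C(1/\epsilon).$$
*Algorithm 1 attains the upper bound.*

The upper bound only needs $n$ calls to give mean squared error $\mathcal O(1/n)$. The exponent is therefore the same for biased estimates of that accuracy.

**Remark (known rewards).** The unknown network can be moved into the dynamics. Suppose states are resampled from $\nu$. After each decision, insert a state $\pm$ that offers no choice, is reached with probability $(1\pm aF(s))/2$, and pays the known reward $(1\pm\phi)/2$. Up to constants and a rescaling of $\beta$, this is instance (2). The lower bound therefore also holds when the learner knows its reward model.

### 5.1 Proof sketch of Theorem 1

**Hiding the reward.** The following lemma shows that a policy gradient detects only a fraction $\delta^D$ of the energy of $F$.

**Lemma 1.** *The network (1) satisfies $tF\in\mathcal F$ for $|t|\le2$, and*
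$$\|F\|_\infty\asymp\delta^k,\qquad\|F\|_1\asymp\delta^{k+1},\qquad\|F\|_2^2\asymp\delta^{2k+1}.$$
*For any policy class with score bound $C_2$ and any $\lambda$, both independent of $(w,b)$,*
$$\mathbb E\,R_F(\pi_\lambda)^2\le C\delta^{2k+1+D},\qquad\mathbb E\|\nabla_\lambda R_F(\pi_\lambda)\|^2\le CC_2^2\delta^{2k+1+D}.$$

The response of the optimal follower contributes order $\delta^{k+1}$ to the hypergradient in (2). We therefore take $\delta^{k+1}\asymp\sqrt\epsilon$. The strongest signal available to the algorithm comes from $\bar F$ and has mean square $\mathcal O(\delta^{D+1})$. Detecting it takes order $\delta^{-D-1}$ calls.

**Matching the bound.** At scale $2^{-j}$, the optimal response has $L^2$ norm $\mathcal O(2^{-j(k+1/2)})$. An error $t_j$ in $g$ at that scale thus changes $W$ by $\mathcal O(\eta)$. Reaching that error costs order $2^{jD}/t_j^2$ calls. The coarsest scale dominates when $D<2k+1$, and the finest dominates when $D>2k+1$.

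## 6 Policy Classes with the PL Property: A Special Case

We now fix one policy class, as in [1], and ask how well $\Phi$ can stand in for $\Phi^\star$. This question involves neither noise nor an oracle.

**Assumption 4.** The class has score bound $C_2$. For each $f\in\mathcal F$, the function $\lambda\mapsto J_f(\pi_\lambda)$ has a selected maximizer $\lambda_f$ at which its gradient vanishes, and
$$\|\nabla_\lambda J_f(\pi_\lambda)\|^2\ge2\mu\big(J_f(\pi_{\lambda_f})-J_f(\pi_\lambda)\big)\qquad\text{for all }\lambda.$$

We define $\Phi$ using $\lambda^*(\phi)=\lambda_{f_\phi}$. The inequality is the case $\sigma=0$ of the PL condition that [1] imposes on $h_\sigma=J-\sigma G$, in the direction used in its Appendix A. It is required for all of $\mathcal F$ when every weight of the reward network is trainable, or when the class is chosen without knowing the features.

**Theorem 2.**

*(a) Under Assumptions 1 and 4, there is an instance (2) for which every $\phi$ with $\Phi(\phi)\le\Phi(0)$ satisfies*
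$$|\nabla\Phi^\star(\phi)|^2\ \ge\ c\,\min\{1,\mu/C_2^2\}^{(2k+2)/D}.$$

*(b) Suppose $P(\cdot|s,a)=\nu$. For each sufficiently large $j$, some class satisfies Assumption 4 with $C_2\le C$ and $\mu=\beta2^{-jD}$. For this class and every instance, $h_\sigma$ is $\mu$-strongly concave with an interior maximizer for $0\le\sigma\le c$, and*
$$\sup_{\phi\in\Theta}\|\nabla\Phi(\phi)-\nabla\Phi^\star(\phi)\|^2\le C\mu^{(2k+2)/D}.$$

Part (a) covers every global minimizer of $\Phi$ and every iterate of a descent method started at zero. It implies that no class satisfying Assumption 4 contains $\pi_f^\star$ for all $f\in\mathcal F$. Otherwise $\Phi$ would equal $\Phi^\star$, whose minimizer in (2) is stationary (Appendix B.1).

Our results do not contradict [1], whose constants depend on $1/\mu$. They show that reaching accuracy $\epsilon$ for the optimal follower by minimizing $\Phi$ forces
$$C_2^2/\mu\ \ge\ c\,\epsilon^{-D/(2k+2)}.$$
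Up to constants, this is the number of cells in the grid of part (b). The size of a discretized state space thus reappears in the PL constant.

## 7 Conclusion

We determined the first-order complexity of BRL with shallow network rewards and the sharp stationarity floor caused by a uniform PL condition. Both depend on the state dimension, whatever policy architecture is used.

Theorem 1 limits guarantees based on the moments of gradient estimates. It does not cover learners that inspect raw transitions or network weights, so a dimension-free exponent would have to use such information or further structure. Our upper bound assumes known dynamics and makes no claim about running time. We leave open the exact exponents for unknown smooth dynamics and for preference losses at the upper level.

## A Proof of Lemma 1

**Norms.** Expanding (1) gives $m$ neurons with biases $b+i\delta\in[-\frac12,\frac12]$ and total outer weight $c_0/2$. Hence $tF\in\mathcal F$ for $|t|\le2$.

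A finite difference of order $m-1\ge k+1$ annihilates polynomials of degree $k$, so $\psi$ is supported on $[0,m-1]$. It equals $t^k$ on $[0,1]$. The cube $\mathcal S$ lies between the balls of radii $1$ and $\sqrt D$. The density of $w^\top s$ is therefore between $c$ and $C$ on $[-\frac12,\frac12]$. The three norm estimates follow.

**Correlation with a fixed function.** In this appendix, hats denote Fourier transforms. Differentiating $\psi$ in the sense of distributions $k+1$ times gives
$$|\hat\psi(\xi)|=k!\,|1-e^{-\mathrm i\xi}|^{m-1}|\xi|^{-k-1}.$$
Since $2(m-k-2)\ge D-1$, we have $|\hat\psi(\xi)|^2\le C|\xi|^{D-1}$ for all $\xi$.

Take $z\in L^2(\nu)$ and extend it by zero to $\mathbb R^D$. As a function of $b\in\mathbb R$, the inner product $\langle F,z\rangle$ has a Fourier transform whose modulus is a constant times $\delta^{k+1}|\hat\psi(\delta\xi)||\hat z(\xi w)|$. By Plancherel's identity,
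$$\int_{\mathbb R}\langle F,z\rangle^2db\le C\delta^{2k+1+D}\int_{\mathbb R}|\xi|^{D-1}|\hat z(\xi w)|^2d\xi .$$
Average over $w$, pass from polar to Cartesian coordinates, and apply Plancherel again. This gives
$$\mathbb E\|\langle F,z\rangle\|^2\le C\delta^{2k+1+D}\|z\|_2^2. \tag{3}$$
Summing over coordinates extends (3) to vector-valued $z$ with the same constant.

**Policy gradients.** The law of each $s_t$ has density at most $\kappa$. Thus $R_f(\pi_\lambda)=\langle f,z_0\rangle$ with $|z_0|\le\kappa$. The likelihood ratio formula gives
$$\nabla_\lambda R_f(\pi_\lambda)=(1-\gamma)\sum_t\gamma^t\,\mathbb E\Big[f(s_t)\,a_t\sum_{i\le t}\nabla_\lambda\log\pi_\lambda(a_i|s_i)\Big].$$
Conditioning the $t$-th term on $s_t$ yields
$$\nabla_\lambda R_f(\pi_\lambda)=\langle f,z\rangle,\qquad\|z(s)\|\le\kappa C_2(1-\gamma)\sum_t(t+1)\gamma^t=\frac{\kappa C_2}{1-\gamma}. \tag{4}$$
Neither $z_0$ nor $z$ depends on $f$. Applying (3) to both completes the proof. ∎

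## B Proof of Theorem 1

We use Lemmas 2–4 of Appendix C.

### B.1 The hypergradient of the hard instance

By Lemma 2(a), instance (2) has $\Phi^\star(\phi)=\phi^2/2-\zeta V'(\phi F)[\bar F]$. Hence
$$\nabla\Phi^\star(\phi)=\phi-\zeta U(\phi),\qquad U(\phi)=V''(\phi F)[\bar F,F]. \tag{5}$$
Lemmas 1 and 2(b,c) give $U\le C\delta^{k+1}$ and $U\ge(c\delta^{2k+1}-C\delta^{2k+2})/\|F\|_\infty$. So there is a constant $\delta_0$ such that, for $\delta\le\delta_0$,
$$\tau:=c\,\delta^{k+1}\le U(\phi)<1\qquad\text{on }[-1,1]. \tag{6}$$
The derivative (5) is negative at $-1$ and positive at $1$. The minimizer of $\Phi^\star$ is therefore stationary, and Assumption 2 holds. Moreover,
$$\zeta\phi\le0\quad\Longrightarrow\quad|\nabla\Phi^\star(\phi)|\ge|\zeta|\tau. \tag{7}$$

### B.2 Lower bound

It suffices to treat $d=1$. For larger $d$, add zero features, which changes only constants.

Choose $\delta$ so that $\tau^2=2\epsilon$. Draw $(w,b)$ as in (1) and an independent uniform sign $\zeta$. For a given query, let $\Gamma_0$ be the gradient vector of the instance with $F=g=0$. Then
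$$\Delta:=\Gamma-\Gamma_0=\big(R_F,\ \phi\nabla_\lambda R_F,\ 0,\ -\zeta\nabla_\lambda R_{\bar F}\big).$$
By Lemma 1, $\mathbb E\|\Delta\|^2\le C\delta^{D+1}$ for any query independent of $(w,b)$.

Put $\theta=\min\{1,\|\Delta\|^2\}$. The oracle returns $\Gamma_0+\Delta/\theta$ with probability $\theta$, and $\Gamma_0$ otherwise. It is unbiased. Its variance is $\|\Delta\|^2(1-\theta)/\theta\le1$ when $\theta>0$, and zero when $\theta=0$.

Consider an algorithm that makes $n$ calls. Run a second copy with the same random seed, and answer each of its queries by $\Gamma_0$. The queries and output of this copy are independent of $(w,b,\zeta)$. Its output therefore satisfies $\zeta\hat\phi\le0$ with probability at least $1/2$.

The two runs agree until the oracle first returns something other than $\Gamma_0$. A union bound along the queries of the second copy shows that this happens with probability at most $Cn\delta^{D+1}$. By (7), the real run fails with probability at least
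$$\tfrac12-Cn\delta^{D+1}.$$
The same bound holds for some fixed $(w,b,\zeta)$. Consequently
$$N(\epsilon)\ge c\,\delta^{-D-1}\ge c\,\epsilon^{-(D+1)/(2k+2)}.$$

For the bound $c/\epsilon$, fix $\delta=\delta_0$ and $(w,b)$, and take $\zeta=\pm\sqrt{2\epsilon}/\tau$ with a uniform sign. Now let $\Gamma_0$ be the gradient vector at $\zeta=0$. Equation (4) gives $\|\Delta\|^2\le C\epsilon$ for every query, and the same argument applies.

### B.3 Upper bound

Take $M=\lceil C_*\log(1/\epsilon)\rceil$ for a large constant $C_*$, and take $\eta=\sqrt\epsilon/M^4$. Algorithm 1 makes $n_0=L+1+2(M+1)^d$ measurements. Use Lemma 4 with failure probability $1/(4n_0)$ for each. All of them succeed with probability at least $3/4$, and we work on that event.

**Error from $\hat g$.** The function $g$ is feasible in step 3, so $\|\Pi_j(g-\hat g)\|_2\le2t_j$.

Fix $\phi$, let $\pi=\pi^\star_{f_\phi}$, and put $u=\rho^\pi p^\pi$. The density $\rho^\pi$ equals $1-\gamma$ plus $\gamma$ times a mixture of transition densities. By Assumption 1, it has bounded $C^{k+1}$ norm. By (10) below, $p^\pi=\tanh((f_\phi+r)/\beta)$ for a function $r$ of bounded $C^{k+1}$ norm. Hence Lemma 3 applies to $u$.

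With $\Pi_{-1}=0$, write
$$u=\sum_{j=0}^L(\Pi_j-\Pi_{j-1})u+(u-\Pi_Lu).$$
The $j$-th summand belongs to $\mathcal P_j$ and has $L^2$ norm at most $C2^{-j(k+1/2)}$. Since $|g-\hat g|\le2$,
$$|W(\phi)-V'(f_\phi)[\hat g]|=|\langle g-\hat g,u\rangle|\le C\sum_{j=0}^Lt_j2^{-j(k+1/2)}+2\|u-\Pi_Lu\|_1\le CL\eta. \tag{8}$$

**Error at a node.** Lemma 3 applied to $f_\phi$ gives $\|f_\phi-\hat f\|_2^2\le C\eta$. By Lemma 2(b), the function $q$ exists and satisfies $|q|\le C$. Taylor's theorem and the third derivative bound in Lemma 2(b) give
$$\big|V'(f_\phi)[\hat g]-V'(\hat f)[\hat g]-\langle q,f_\phi-\hat f\rangle\big|\le C\eta.$$
Together with (8), this shows that $|\hat W-W|\le CL\eta$ at every node.

**Interpolation.** By Lemma 2(a) and Cauchy's estimate, $W(\phi)=V'(f_\phi)[g]$ is holomorphic and bounded on a fixed complex neighborhood of $\Theta$. We use three classical facts, applied one variable at a time.

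- The Chebyshev coefficients of such a function decay geometrically [13, Chapter 8].
- Interpolation at $M+1$ Chebyshev nodes has sup-norm operator norm at most $1+\frac2\pi\log(M+1)$ [13, Chapter 15].
- A polynomial $Y$ of degree at most $M$ on $[-1,1]$ satisfies Markov's inequality $\|Y'\|_\infty\le M^2\|Y\|_\infty$.

By the first and third facts, the Chebyshev series of $W$ truncated at degree $M$ in each variable is a polynomial $Y$ with $\|W-Y\|_{C^1(\Theta)}\le Ce^{-cM}$. Apply the last two facts to $\hat Y-Y$ and use $L\le CM$. For small $\epsilon$,
$$\sup_\Theta\|\nabla\hat Y-\nabla W\|\le CM^2(\log M)^d(L\eta+e^{-cM})\le\sqrt\epsilon/2.$$
The gradient $\nabla\Phi^\star=\nabla G_0-\nabla W$ vanishes somewhere in $\Theta$. The output therefore satisfies $\|\nabla\Phi^\star(\hat\phi)\|\le\sqrt\epsilon$.

**Number of calls.** Rescaling a fixed polynomial basis to each cube gives an orthonormal basis $e^{(j)}$ of $\mathcal P_j$ with $\|e^{(j)}(s)\|^2\le C2^{jD}$. Up to logarithmic factors, Lemma 4 shows that step 2 costs
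$$\sum_{j\le L}\frac{2^{jD}}{t_j^2}=\eta^{-2}\sum_{j\le L}2^{j(D-2k-1)}\le CL\max\{\eta^{-2},\eta^{-(D+1)/(k+1)}\}=CL\eta^{-2\alpha}.$$
Step 4 costs $\eta^{-1-D/(2k+1)}+\eta^{-2}$, again up to logarithmic factors. The exponent $1+D/(2k+1)$ is at most $2$ when $D\le2k+1$, and at most $(D+1)/(k+1)$ otherwise. The total is $\tilde{\mathcal O}(\eta^{-2\alpha})=\tilde{\mathcal O}(\epsilon^{-\alpha})$. ∎

## C Supplementary Lemmas for Theorem 1

**Lemma 2.** *Let $f,u,g$ be bounded real functions with $|g|\le1$.*

*(a) The functional $V$ extends holomorphically to bounded complex functions $\tilde f$ with $\|\operatorname{Im}\tilde f\|_\infty<c$, and $|V(\tilde f)|\le C\|\tilde f\|_\infty$. Moreover, $V'(f)[u]=R_u(\pi_f^\star)$.*

*(b) We have $|V''(f)[g,u]|\le C\|u\|_1$ and $|V'''(f)[g,u,u]|\le C\|u\|_2^2$.*

*(c) If $|f|\le1$, then $V''(f)[u,u]\ge c\|u\|_2^2-C\|u\|_1^2$.*

*Proof.* Let $H(Q)=\beta\log\big(\frac12\sum_ae^{Q_a/\beta}\big)$. The soft Bellman equations are
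$$Q(s,a)=af(s)+\gamma(Pv)(s,a),\qquad v(s)=H(Q(s,\cdot)),\qquad V(f)=(1-\gamma)\langle v,1\rangle. \tag{9}$$
The optimal policy $\pi$ is proportional to $e^{Q/\beta}$, so
$$p^\pi=\tanh\big((f+r)/\beta\big),\qquad r=\tfrac\gamma2\big((Pv)(\cdot,1)-(Pv)(\cdot,-1)\big). \tag{10}$$

On a narrow strip $|\operatorname{Im}Q_a|\le t$, the function $H$ is holomorphic and $\|\nabla H\|_{\ell_1}\le1/\cos(t/\beta)$. Fix $t$ so that this is at most $\gamma^{-1/2}$. If $\|\operatorname{Im}\tilde f\|_\infty<(\sqrt\gamma-\gamma)t$, the Bellman map for $\tilde f$ preserves $\{\|\operatorname{Im}v\|_\infty\le t\}$ and contracts by the factor $\sqrt\gamma$. Its iterates from zero are holomorphic in $\tilde f$ and converge locally uniformly, with a limit bounded by $C\|\tilde f\|_\infty$. This proves the first claim of (a) and justifies differentiating (9).

Let subscripts denote directional derivatives at the real function $f$, and let $P^\pi$ be the state kernel under $\pi$. Each derivative $x$ of $v$ solves an equation $x=S+\gamma P^\pi x$ for some source $S$. The Neumann series and $P\le\kappa$ give
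$$\|Px\|_\infty\le\frac{\kappa\|S\|_1}{1-\gamma},\qquad\|x\|_1\le C\|S\|_1. \tag{11}$$

For $v_u$, the source is $p^\pi u$. This proves $V'(f)[u]=R_u(\pi)$. By (11), it also gives
$$|Q_u(s,a)-au(s)|\le C\|u\|_1,\qquad|Q_g|\le C.$$

For $v_{gu}$ and $v_{uu}$, the sources are $H''[Q_g,Q_u]$ and $H''[Q_u,Q_u]$. The derivatives $H''$ and $H'''$ are bounded on $\mathbb R^2$, so these sources have $L^1$ norms at most $C\|u\|_1$ and $C\|u\|_2^2$. Since $Q_{gu}=\gamma Pv_{gu}$ and $Q_{uu}=\gamma Pv_{uu}$, (11) yields the first bound in (b), together with
$$\|Q_{gu}\|_\infty\le C\|u\|_1,\qquad\|Q_{uu}\|_\infty\le C\|u\|_2^2.$$

For $v_{guu}$, the source is
$$H'''[Q_g,Q_u,Q_u]+H''[Q_g,Q_{uu}]+2H''[Q_u,Q_{gu}].$$
Its $L^1$ norm is at most $C\|u\|_2^2$, which completes (b).

Finally, the source of $v_{uu}$ equals
$$\frac{1-(p^\pi)^2}{4\beta}\big(Q_u(\cdot,1)-Q_u(\cdot,-1)\big)^2.$$
It is nonnegative, so $v_{uu}$ is at least this source. When $|f|\le1$, (10) gives $1-(p^\pi)^2\ge c$. The squared difference is at least $2u^2-C\|u\|_1^2$. Integrating proves (c). ∎

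**Lemma 3.** *Let $u(s)=\Psi(s,F_1(s),\dots,F_d(s))$, where $F_i\in\mathcal F$ and $\|\Psi\|_{C^{k+1}}\le C$ on $\mathcal S\times[-\frac12,\frac12]^d$. For a cube $K$ at level $j$, put $\varepsilon_K=2^{-jk}$ if $K$ meets the kink hyperplane of some neuron, and $\varepsilon_K=2^{-j(k+1)}$ otherwise.*

*On $K$, the function $u$ is uniformly within $C\varepsilon_K$ of a polynomial of degree at most $k$. Moreover,*
$$\sum_K\nu(K)\varepsilon_K\le C2^{-j(k+1)},\qquad\|u-\Pi_ju\|_1\le C2^{-j(k+1)},\qquad\|u-\Pi_ju\|_2^2\le C2^{-j(2k+1)}.$$

*Proof.* The derivatives of $u$ of order $k-1$ are $C$-Lipschitz on $\mathcal S$. On a cube that meets no kink, the features are polynomials with bounded coefficients, so $u$ has bounded derivatives of order $k+1$. Taylor's theorem gives the first claim.

There are at most $md$ hyperplanes, and the cubes that meet them have total measure at most $C2^{-j}$. The projection $\Pi_j$ is the best $L^2$ approximation on each cube. Its root mean square error on $K$, and hence its mean absolute error, is at most $C\varepsilon_K$. Summing over cubes gives the remaining claims. ∎

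**Lemma 4.** *Let $e$ be a known vector-valued function with $\|e(s)\|^2\le B$. Either of $\langle f_\phi,e\rangle$ and $\langle g,e\rangle$ can be estimated to Euclidean accuracy $t$, with failure probability at most $\theta$, using $\lceil CB/(\theta t^2)\rceil$ calls.*

*Proof.* For $\|\lambda\|\le1$, use the policy with mean action
$$p_\lambda=\frac{(1-\gamma)\lambda^\top e}{2\sqrt B\,\rho^{\pi_{\rm ref}}}.$$
Both $|p_\lambda|$ and $\|\nabla_\lambda p_\lambda\|$ are at most $1/2$, so the score is bounded by $1$. At $\lambda=0$, the mean action vanishes and the KL term is minimized. Therefore
$$\nabla_\lambda J(\phi,0)=\frac{1-\gamma}{2\sqrt B}\langle f_\phi,e\rangle,\qquad\nabla_\lambda G(\phi,0)=-\frac{1-\gamma}{2\sqrt B}\langle g,e\rangle.$$
The rescaled average of $n$ calls has mean squared error at most $CB/n$. Chebyshev's inequality completes the proof. ∎

## D Proof of Theorem 2

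**Part (a).** We abbreviate $J_f(\pi_\lambda)$ and $R_f(\pi_\lambda)$ to $J_f(\lambda)$ and $R_f(\lambda)$. The response $\lambda_0$ to the zero reward does not depend on $(w,b)$. For any $\delta\le\delta_0$, Lemma 1 therefore provides $(w,b)$ with
$$\chi:=\|\nabla_\lambda R_F(\lambda_0)\|^2\le CC_2^2\delta^{2k+1+D}.$$
Use (2) with this $F$ and $\zeta=1$. For $0\le\sigma\le\|F\|_\infty$ we have $f_\phi+\sigma g\in\mathcal F$, so this instance also satisfies the PL condition for $h_\sigma$.

Fix $\phi$ and put $X=R_F(\lambda_{\phi F})-R_F(\lambda_0)$. The optimality of the two responses gives
$$\phi X=\big[J_{\phi F}(\lambda_{\phi F})-J_{\phi F}(\lambda_0)\big]+\big[J_0(\lambda_0)-J_0(\lambda_{\phi F})\big]\ge0.$$
Next, $J_{2\phi F}=J_{\phi F}+\phi R_F$ and $\nabla J_{2\phi F}(\lambda_0)=2\phi\nabla R_F(\lambda_0)$. The PL inequality for $2\phi F\in\mathcal F$ at $\lambda_0$ gives
$$\phi X\le J_{2\phi F}(\lambda_{\phi F})-J_{2\phi F}(\lambda_0)\le2\phi^2\chi/\mu.$$
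Hence $|X|\le2|\phi|\chi/\mu$.

We have $\Phi(\phi)-\Phi(0)=\phi^2/2-X/\|F\|_\infty$. If this is nonpositive, then
$$|\phi|\le\frac{4\chi}{\mu\|F\|_\infty}\le\frac{CC_2^2\delta^D}{\mu}\,\delta^{k+1}.$$
Choose $\delta^D=c\min\{1,\mu/C_2^2\}$, with $c$ so small that $\delta\le\delta_0$ and the right side is at most $\tau/2$. Equations (5) and (6) give $|\nabla\Phi^\star(\phi)|\ge\tau/2$, which proves (a).

**Part (b).** Take the mean action $p_\lambda=2^{-jD/2}\lambda^\top e^{(j)}$ on the compact convex set
$$\Lambda=\{\lambda:\|p_\lambda\|_\infty\le\tanh(1/\beta)\}.$$
The score is bounded by $C$. Since $\rho^\pi=1$ for every policy,
$$J_f(\lambda)=\int\big(fp_\lambda-\beta I(p_\lambda)\big)d\nu,\qquad I(p)=\int_0^p\operatorname{artanh}t\,dt.$$
On the allowed range, $1\le I''\le C$. Thus $J_f$ is $\beta2^{-jD}$-strongly concave for every bounded $f$. The same holds for $h_\sigma=J_{f_\phi+\sigma g}-\sigma G_0$. Strong concavity implies the PL inequality.

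We next locate the maximizer. Let $p^\star=\tanh(f_\phi/\beta)$, so that $|p^\star|\le\tanh(1/(2\beta))$. For $\sigma\le1/2$, the pointwise maximizer of the integrand of $h_\sigma$ is $\tilde p=\tanh((f_\phi+\sigma g)/\beta)$. It is within $\sigma/\beta$ of $p^\star$. The pointwise loss from using an allowed value $p$ instead is between $c(p-\tilde p)^2$ and $C(p-\tilde p)^2$.

The maximization separates over cubes. On a cube $K$, Lemma 3 gives a polynomial $q_K$ within $C\varepsilon_K$ of $p^\star$, and $q_K$ is feasible for large $j$. Comparing the maximizer $p$ with $q_K$ shows that $p-q_K$ has root mean square at most $C(\varepsilon_K+\sigma)$ on $K$. On polynomials of degree at most $k$, this norm is equivalent to the sup norm, with constants independent of the size of the cube. Hence
$$\sup_K|p-p^\star|\le C(\varepsilon_K+\sigma). \tag{12}$$
For large $j$ and $\sigma\le c$, the maximizer is therefore interior. The argument applies to every $f\in\mathcal F$, so Assumption 4 holds.

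Now set $\sigma=0$, and let a dot denote $\partial/\partial\phi_i$. The first-order condition is $\Pi_j(f_\phi-\beta\operatorname{artanh}p)=0$. By the implicit function theorem,
$$\Pi_j\Big[\frac{\dot p-z}{1-p^2}\Big]=0,\qquad z=\frac{(1-p^2)\dot f_\phi}{\beta}.$$
So on each cube, $\dot p$ is the best polynomial approximation of $z$ in $L^2$ with the weight $1/(1-p^2)\in[1,C]$.

By (12), $z$ is within $C\varepsilon_K$ of $\dot p^\star=(1-(p^\star)^2)\dot f_\phi/\beta$. By Lemma 3, $\dot p^\star$ is within $C\varepsilon_K$ of a polynomial. It follows that $\dot p-\dot p^\star$ has root mean square at most $C\varepsilon_K$ on $K$. Finally,
$$|\partial_i\Phi-\partial_i\Phi^\star|=|\langle g,\dot p-\dot p^\star\rangle|\le C\sum_K\nu(K)\varepsilon_K\le C2^{-j(k+1)}.$$
Substituting $\mu=\beta2^{-jD}$ proves (b). ∎
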